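# Learning Nash Equilibria in All Large Anonymous Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kash, Friedman, and Halpern proved that agents who see only their own payoffs can learn an approximate Nash equilibrium of a large anonymous game, provided that best-reply dynamics converge. It is shown here that no assumption on the dynamics is needed. One payoff-based rule works in every Lipschitz anonymous game with sufficiently many agents. After a time independent of the number of agents, play is at approximate equilibrium in all but an arbitrarily small fraction of rounds. Every agent may have a different utility function, a fixed fraction may be Byzantine, and the agents share no randomness. The exponent in the time bound is optimal up to an additive constant. In random matching games, a number of rounds polynomial in the number of actions suffices.

## 1. Introduction

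A participant in a large distributed system typically knows what he did and what payoff he received, and little else. One would like such participants to find an equilibrium in a time that does not grow with the size of the system.

Kash, Friedman, and Halpern [18] (henceforth KFH) showed that *stage learning* achieves this in anonymous games whose approximate best-reply dynamics converge. That hypothesis fails in rock-paper-scissors. It fails even when agents choose between two identical congested links. Their theorem also assumes countably many agents with a common utility function. They indicate extensions to finite populations and to finitely many types, but leave infinitely many types and Byzantine agents unresolved.

In Section 3 we remove all of these restrictions. Consider any anonymous game with $k$ actions and $K$-Lipschitz utilities, which may differ arbitrarily between agents. Our agents learn for

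$$(400kK/\eta)^{k-1}\cdot \mathrm{poly}(k,K/\eta,1/\delta)\cdot\ln(2/e)$$

rounds. From then on, in a $1-\delta$ fraction of rounds, a $1-e$ fraction of the agents play only $\eta$-best replies. The required population is polynomial in $k$, $K/\eta$ and $1/\delta$, and the tolerated fraction of Byzantine agents is inverse polynomial in them. In the games covered by KFH there are no exceptional rounds, so their convergence guarantee is recovered. For random matching games, a second rule needs only polynomially many rounds.

The proof rests on three observations.

First, an anonymous game can serve as a communication channel. Suppose an agent's payoff differs between two action distributions. By moving slowly from one to the other, the population can tell him the average of privately held numbers, whatever the shape of his utility in between.

Second, although different agents can hear at different places, and some nowhere, the channel exists wherever it is needed. Either stage learning settles down, or a substantial fraction of the agents can hear at every approximate equilibrium.

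Third, the agents must choose the *same* equilibrium from noisy and incomplete information, without a common coin. They do so with a tournament of which each agent sees only part. They cycle through a fixed list of tie-breaking rules, and in every game most entries of the list produce agreement.

Section 4 shows that two features of the result are unavoidable. For fixed $k$, $e$ and $\delta$ our time bound is $\tilde O((K/\eta)^{k+8})$, while every rule needs $\Omega((K/\eta)^{k-2})$ rounds. Also, without shared randomness, no rule can guarantee equilibrium at a prescribed round in all games and all large populations.

## 2. Related Work

The closest work is that of KFH [18], who build on the stage learners of Friedman and Shenker [11]. Other fast learning results for large populations also assume structure. Blum, Even-Dar, and Ligett [4] treat routing games. Arieli and Young [1] bound convergence time independently of population size in weakly acyclic games, when aggregate shocks correlate the agents. Yardim, Cayci, and He [22] treat $n$ agents with bandit feedback and a common monotone payoff function. They obtain expected exploitability $\tilde O(n^{3/4}t^{-1/2}+n^{-1/4})$ after $t$ rounds.

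For two actions, Kearns and Mansour [19] allow different utilities but assume that the population mean is announced, and Babichenko [2] gives best-reply dynamics taking $O(n\log n)$ steps. Goldberg, Marmolejo-Cossío, and Wu [13] reach accuracy close to $1/8$ in $O(\log n)$ payoff-based rounds, in two-action large games that need not be anonymous. Yongacoglu, Arslan, and Yüksel [23] study independent learners in general mean-field games, with a subjective notion of equilibrium.

Regret testing [10, 12] uses only payoffs and applies to general games, subject to genericity. It searches the space of strategy profiles, whose size is exponential in $n$. Without structure such as anonymity, exponential time is necessary [3]. Calibrated learning [9, 17] gives equilibrium in most rounds, as we do, but requires that actions be publicly observed. Cummings, Kearns, Roth, and Wu [7] search a grid of aggregates with the help of a mediator. We know of no earlier payoff-based rule that covers all Lipschitz anonymous games in time independent of $n$.

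Several of our tools are borrowed. Communication through payoffs appears in multiplayer bandits, where it uses collisions [5]. Random thresholds are used to make noisy decisions replicable [16]. Replacing shared randomness by a short list of seeds is Newman's argument [21]. Section 3.5 adapts the multiplicative weights scheme of Hardt and Rothblum [14]. Our time lower bound is a reduction from Chen and Teng [6], who strengthened a line of work begun in [15]. The continuity argument in Proposition 4.2 is an instance of Buridan's principle [20].

## 3. Theoretical Results

### 3.1 Large Anonymous Games

There are $n$ agents and a set $A$ of $k\ge2$ actions. Let $\Delta$ be the set of distributions on $A$, with the L1 norm $\|\cdot\|$, and let $o\in\Delta$ be the uniform distribution. We identify an action with the point mass on it.

- Agent $i$ has a utility function $u_i:A\times\Delta\to[0,1]$ that is $K$-Lipschitz in its second argument, where $K\ge1$.
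- In each round, agent $i$ chooses an action $a_i$ and receives a random payoff in $[0,1]$. Conditional on everything up to and including the choice of actions, this payoff has mean $u_i(a_i,\rho^{-i})$, where $\rho^{-i}$ is the empirical distribution of the other agents' actions. Payoffs of different agents may be dependent.
- A fixed set $H$ of agents is *correct*. The others are *Byzantine*: they act arbitrarily, knowing the entire past and the current actions of the correct agents.
- All correct agents follow the same *learning rule* from the first round. A rule maps an agent's own past actions, payoffs and private coin tosses to a mixed action. It may depend on $k$, $K$ and the accuracy parameters, but not on $n$, the agent's identity or the utilities.

All fractions and averages of agents are taken over $H$, and a bar denotes an average.

Let $\mathit{ABR}^i_\eta(\rho)$ be the set of *$\eta$-best replies* of agent $i$ to $\rho$, that is, the actions $a$ with $u_i(a,\rho)\ge\max_{a'}u_i(a',\rho)-\eta$.

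**Definition 3.1.** A round in which the correct agents use mixed actions $s_i$ is *$(\eta,e)$-stable* if, for at least a $1-e$ fraction of them, the support of $s_i$ lies in $\mathit{ABR}^i_\eta(\bar s)$.

When there is a common utility function we drop the superscript. Following KFH, an *$\eta$-best-reply sequence* is a sequence $\rho_0=o,\rho_1,\dots$ in which each $\rho_{j+1}$ is supported on $\mathit{ABR}_\eta(\rho_j)$. It *converges* if it is eventually constant. The hypothesis of KFH is that all such sequences converge for some $\eta>0$, and hence for all smaller $\eta$.

By the *countable model* we mean the model of KFH. It has countably many agents, all correct, with a common utility function and independently drawn payoffs. Averages are limits of finite averages.

### 3.2 Stages and Broadcasts

Fix $\eta,e,\delta\in(0,1)$, and put

$$\gamma=\eta/50,\qquad \epsilon=\gamma/K .$$

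Agents will explore with probability $\epsilon$ while learning, so we define

$$v_i(a,\rho)=u_i\big(a,(1-\epsilon)\rho+\epsilon o\big),\qquad r_i(a,\rho)=\max_{a'}v_i(a',\rho)-v_i(a,\rho).$$

The regret $r_i(a,\cdot)$ is $2K$-Lipschitz, so moving $\rho$ by $\epsilon$ changes it by at most $2\gamma$. Since $|v_i-u_i|\le2\gamma$,

$$a\in \mathit{ABR}^i_{\eta'}(\rho')\quad\text{whenever}\quad r_i(a,\rho)+2K\|\rho-\rho'\|+4\gamma\le\eta'. \tag{1}$$

Each of our two rules will specify a tolerance $\kappa\in(0,\epsilon/4]$ and a number of stages $M$. These determine

$$h=\frac{\kappa\epsilon}{4},\quad \alpha=\frac{\kappa h\gamma}{12},\quad \beta=\frac{\alpha}{8K}=\frac{\kappa^2\epsilon^2}{384},\quad \nu=\min(e,\beta),\quad \tau=\Big\lceil\frac{10k}{\epsilon\alpha^2}\ln\frac{2kM}{e\nu}\Big\rceil. \tag{2}$$

Note that $2\alpha\le\gamma$, $\beta<\kappa$ and $2K/\tau\le\alpha$. Throughout Section 3 we assume that $n\ge2k/\beta^2$ and that at most $\beta n$ agents are Byzantine.

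A *stage* lasts $\tau$ rounds. Each correct agent enters it with a *plan* $x_{i,1},\dots,x_{i,\tau}\in\Delta$. In round $t$ he explores with probability $\epsilon$, drawing a uniform action, and otherwise draws from $x_{i,t}$. His estimate $V_i(a)$ is $k/(\epsilon\tau)$ times his total payoff over the rounds in which he explored and drew $a$.

We call a correct agent *reliable* if, in each of the $M$ stages and for each $a$,

$$\Big|V_i(a)-\frac1\tau\sum_{t=1}^\tau v_i(a,\bar x_t)\Big|\le\alpha .$$

**Lemma 3.2.** *With probability at least $1-e$, at least a $1-\nu$ fraction of the agents are reliable. In the countable model this holds with probability 1.*

*Proof.* Suppose the correct agents draw independently from mixed actions with average $\bar s$. Their empirical distribution has expected distance at most $\sqrt{k/|H|}$ from $\bar s$, by Cauchy–Schwarz. Fixing the choice of agent $i$, adding the Byzantine agents and removing $i$ moves this distribution by at most $2\beta+4/|H|$. Since $|H|\ge k/\beta^2$,

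$$\mathbb E\big[\,\|\rho^{-i}-\bar s\|\ \big|\ \text{the past and the choice of } i\,\big]\le4\beta. \tag{3}$$

Fix $i$, $a$ and a stage. Let $Z_t$ be $k/\epsilon$ times the payoff of $i$ if he explores and draws $a$ in round $t$, and $0$ otherwise. By (3), the mean of $Z_t$ given the past is within $4K\beta=\alpha/2$ of $v_i(a,\bar x_t)$. Also $0\le Z_t\le k/\epsilon$, and its conditional variance is at most $k/\epsilon$.

Freedman's martingale inequality [8] therefore bounds the probability of an error larger than $\alpha$ by

$$2\exp\big(-\tau\alpha^2\epsilon/(10k)\big)\le e\nu/(kM).$$

So each agent is unreliable with probability at most $e\nu$, and Markov's inequality gives the first claim.

In the countable model, induction on rounds and the strong law show that the action distributions are almost surely deterministic and the agents' histories are i.i.d. Every average we use then exists and equals an expectation. In particular, the unreliable fraction is almost surely at most $e\nu$. ∎

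From now on we work on the event of Lemma 3.2. The remaining arguments about the run are deterministic and apply to both models.

Both rules begin with a stage in which everyone plans $o$ throughout. It gives estimates $V_i^o$, and we let $b_i$ be an action maximizing $V_i^o$. To *survey* $x\in\Delta$ is to run a stage in which everyone plans $x$ throughout, giving estimates $V_i^x$.

Agent $i$ *hears* $x$ if $|V_i^x(a)-V_i^o(a)|\ge\gamma$ for some $a$. His *reply* $a_i(x)$ is a maximizer of $V_i^x$ if he hears $x$, and is $b_i$ otherwise. In both cases its estimated regret is at most $2\gamma$. So for reliable $i$,

$$r_i(a_i(x),x)\le2\gamma+2\alpha\le3\gamma. \tag{4}$$

Now suppose that each correct agent $j$ holds a number $w_j\in[0,1]$. A *broadcast toward $x$* takes two stages. In round $t$, agent $j$ plans $o+\lambda(x-o)$, where

- $\lambda=(1-h)t/\tau$ in the first stage, and
- $\lambda=(1-h)t/\tau+hw_j$ in the second.

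The second sweep is the first one shifted by $h\bar w$, so the two cancel except near the endpoints.

**Lemma 3.3.** *From a broadcast toward a surveyed point $x$, every reliable agent who hears $x$ can compute $\bar w$ to within $\kappa$.*

*Proof.* The agent picks $a$ such that $D=V_i^x(a)-V_i^o(a)$ has $|D|\ge\gamma$. Let $Y$ and $Y'$ be his estimates for $a$ in the two stages. He computes $(1-h)(Y'-Y)/(hD)$.

The function $\varphi(\lambda)=v_i(a,o+\lambda(x-o))$ is $2K$-Lipschitz, and $|\varphi(1)-\varphi(0)-D|\le2\alpha$. A Riemann sum for $\varphi$ with step at most $1/\tau$ has error at most $2K/\tau\le\alpha$. Hence $(1-h)(Y'-Y)$ is within $4\alpha$ of

$$\int_{h\bar w}^{1-h+h\bar w}\varphi-\int_0^{1-h}\varphi=\int_0^{h\bar w}\big(\varphi(1-h+s)-\varphi(s)\big)\,ds .$$

The last integrand is within $2Kh+2\alpha$ of $D$. Thus

$$\big|(1-h)(Y'-Y)-h\bar wD\big|\le6\alpha+2Kh^2 .$$

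Dividing by $h|D|\ge h\gamma$ gives an error of at most $\kappa/2+\kappa/2$. ∎

We also need the following form of Newman's argument [21].

**Lemma 3.4.** *Given $F$ events in a probability space, each of probability at most $\delta/2$, there is a list of $R=\lceil2\delta^{-2}\ln(2F)\rceil$ points such that each event contains at most $\delta R$ entries of the list.*

*Proof.* Draw the entries independently. By Hoeffding's inequality, a given event contains more than $\delta R$ of them with probability at most $\exp(-R\delta^2/2)\le1/(2F)$. Take a union bound. ∎

### 3.3 Broadcast Learners

Let $m$ be the least power of two with $m\ge4k/\epsilon$. The Freudenthal triangulation divides $\Delta$ into $Q=m^{k-1}$ simplices, which we call *cells*. Each has $k$ vertices and diameter at most $2k/m\le\epsilon$. An agent *hears a cell* if he hears one of its vertices. To broadcast *to a cell* is to broadcast toward each of its vertices.

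Extend the replies $a_i(x)$ linearly from the vertices over each cell. This gives continuous maps $s_i:\Delta\to\Delta$. Let $S$ be their average. If $i$ does not hear a cell, then $s_i=b_i$ on that cell. The agents will look for an approximate fixed point of $S$.

The *candidates* of a cell are its points whose barycentric coordinates are multiples of $1/m$. We list them with repetitions so that each cell has exactly $(2m)^{k-1}$. Arrange all candidates as the leaves of a complete binary tree. Its nodes at depth $\log_2Q$ are the cells, and each cell lies above its own candidates. The depth of the tree is

$$L=(k-1)(2\log_2m+1)\ge\max(k,3).$$

The *score* of a leaf $y$ is $f(y)=\min(\|S(y)-y\|,2\epsilon)$. The score $f(X)$ of any other node $X$ is the least score of a leaf below it. Set

$$\sigma=\epsilon/\lceil32L^2/\delta\rceil,\qquad \kappa=\sigma/k .$$

A *seed* is a vector $\theta=(\theta_0,\dots,\theta_L)\in[0,\epsilon/L]^{L+1}$. The *walk* for $\theta$ starts at the root. At step $d$, if the current node has children $X_0$ and $X_1$, the walk moves to $X_0$ when $f(X_0)\le f(X_1)+\theta_d$, and to $X_1$ otherwise. The rule contains a fixed list of $R$ seeds, chosen in Lemma 3.8.

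A *broadcast learner* goes through five phases.

1. **Survey.** He runs the stage at $o$ and surveys every vertex of the triangulation.

2. **Stage learning with inertia.** Let $N=2^k$ and $z_{i,1}=b_i$. For $j=1,\dots,N$ he runs a stage in which he plans $z_{i,j}$ throughout. He keeps $z_{i,j+1}=z_{i,j}$ if its estimate is within $18\gamma$ of the largest estimate. Otherwise $z_{i,j+1}$ is an action with the largest estimate. Let $\mu$ be the fraction of agents with $z_{i,N+1}\ne z_{i,N}$.

3. **Local scores.** To each cell $C$, the agents broadcast the indicator of $z_{i,N+1}\neq z_{i,N}$. They also broadcast to $C$ the indicator of $a_i(x)=a$, for each vertex $x$ of $C$ and each action $a$. An agent who hears $C$ thereby estimates $\mu$ and the restriction of $S$ to $C$. From the latter he computes estimated scores for $C$ and all nodes below it.

4. **Scores of rivals.** Consider each cell $C$, each child $X$ of a proper ancestor of $C$, and each level $\ell\in\{\sigma,2\sigma,\dots,2\epsilon\}$. The agents broadcast to $C$ the indicator of the statement "I hear a cell at or below $X$ whose score I estimated in Phase 3 to be at most $\ell$." An agent who hears $C$ estimates $f(X)$ as the least $\ell$ for which the decoded average exceeds $\epsilon/2$, or as $2\epsilon$ if there is none.

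5. **Play.** He stops exploring and cycles through the list of seeds, one per round. If he hears no cell, or if his estimate of $\mu$ is at most $2\epsilon+\theta_0$, he plays $z_{i,N+1}$. Otherwise he follows the walk for $\theta$ using his estimated scores. If he reaches a node none of whose leaves belongs to a cell he hears, he stops and plays $b_i$. If he reaches a leaf $y$ without stopping, he plays $s_i(y)$.

An agent with several estimates of the same quantity uses the first. Phases 3 and 4 supply every estimate that Phase 5 asks for. The schedule of Phases 1–4 does not depend on any observation, so all correct agents take part in every broadcast, whether or not they can hear it. Let $M$ be the number of stages in these phases, and let $T=M\tau$.

### 3.4 Convergence Theorem

We first show that if stage learning has not settled, then every good cell has a large audience.

**Lemma 3.5.**
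*(a) A reliable agent who hears no cell has $z_{i,j}=b_i$ for all $j$.*
*(b) If $\mu>2\epsilon$ and $C$ is a cell with $f(C)<2\epsilon$, then more than an $\epsilon$ fraction of the agents are reliable and hear $C$.*

*Proof.* Suppose that $i$ is reliable, that $z_{i,j}=b_i$, and that $\bar z_j$ is within $7\epsilon$ of a vertex he does not hear. By (4), $r_i(b_i,\bar z_j)\le3\gamma+14\gamma$. His estimated regret is then at most $17\gamma+2\alpha\le18\gamma$, so $z_{i,j+1}=b_i$. Every distribution is within $\epsilon$ of a vertex, so (a) follows.

For (b), let $U$ be the set of reliable agents who do not hear $C$. If the conclusion fails, then $U$ contains at least a $1-\epsilon-\beta\ge1-2\epsilon$ fraction of the agents. Choose $y\in C$ with $\|S(y)-y\|<2\epsilon$. Every $i\in U$ has $s_i(y)=b_i$.

If all of $U$ plan $b_i$ in stage $j$, then $\|\bar z_j-S(y)\|\le4\epsilon$. So $\bar z_j$ is within $4\epsilon+2\epsilon+\epsilon$ of a vertex of $C$, and by the first paragraph all of $U$ keep $b_i$. By induction no agent in $U$ ever switches. Hence $\mu\le2\epsilon$, a contradiction. ∎

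This lets the agents compute minima of scores, although a broadcast conveys only an average.

**Lemma 3.6.** *A reliable agent's estimate of $\mu$ has error at most $\sigma$. If $\mu>2\epsilon$, each of his estimated scores has error at most $2\sigma$.*

*Proof.* By Lemma 3.3, in Phase 3 he obtains $\mu$ to within $\kappa$. He also obtains $S(x)$ to within $k\kappa=\sigma$ at each vertex $x$ of a cell he hears. Interpolation, truncation and minima do not increase the error. So his Phase 3 scores have error at most $\sigma$.

Let $\hat f$ be his Phase 4 estimate of $f(X)$. If the decoded average at level $\ell$ exceeds $\epsilon/2$, the true average exceeds $\epsilon/2-\kappa>\beta$. Then some reliable agent sent 1, and so $f(X)\le\ell+\sigma$. Together with $f(X)\le2\epsilon$, this gives $\hat f\ge f(X)-\sigma$.

If $f(X)>2\epsilon-2\sigma$, the bound $\hat f\le f(X)+2\sigma$ is immediate. Otherwise choose a level $\ell\in[f(X)+\sigma,f(X)+2\sigma]$, and a cell $C$ at or below $X$ with $f(C)=f(X)$. Every reliable agent who hears $C$ sends 1 at level $\ell$. By Lemma 3.5(b), the decoded average exceeds $\epsilon-\kappa>\epsilon/2$. Thus $\hat f\le\ell$. ∎

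Agents can still disagree when a comparison is nearly tied. Define the *margin* of a seed as the least of $|\mu-2\epsilon-\theta_0|$ and the $L$ numbers $|f(X_0)-f(X_1)-\theta_d|$ along its walk.

**Lemma 3.7.** *Every walk ends at a leaf $y$ with $\|S(y)-y\|<2\epsilon$. If the seed has margin greater than $4\sigma$, then one of the following holds:*

*(i) $\mu\le3\epsilon$, and every reliable agent plays $z_{i,N+1}$;*
*(ii) every reliable agent plays $s_i(y)$.*

*Proof.* By Brouwer's theorem, $S$ has a fixed point. Round its barycentric coordinates to those of a candidate, moving them by at most $k/m$ in L1. The map $x\mapsto S(x)-x$ is affine on the cell and has norm at most 2 at each vertex. So the root has score at most $2k/m\le\epsilon/2$. Step $d$ of a walk raises the score by at most $\theta_d\le\epsilon/L$. Therefore $f(y)\le3\epsilon/2$, which proves the first claim.

Now assume the margin exceeds $4\sigma$. If $\mu\le2\epsilon+\theta_0$, Lemma 3.6 gives (i).

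Otherwise $\mu>2\epsilon$. By Lemma 3.6, each reliable agent who hears some cell starts the walk, and he follows the true walk for as long as he continues. If he hears the cell of $y$, he reaches $y$. If not, he stops and plays $b_i=s_i(y)$. A reliable agent who hears no cell plays $z_{i,N+1}=b_i=s_i(y)$, by Lemma 3.5(a). ∎

Byzantine agents know the list of seeds and can influence $S$ and $\mu$. The list must therefore work for all values of $S$ and $\mu$ simultaneously.

**Lemma 3.8.** *There is a list of $R=O(\delta^{-2}k^2Q\log(1/\kappa))$ seeds such that, for every $S$ and $\mu$, at least $(1-\delta)R$ entries have margin greater than $4\sigma$.*

*Proof.* Round $\mu$, and each coordinate of $S$ at each vertex, down to a multiple of $\kappa$. There are at most $F=(1+1/\kappa)^{k^2Q+1}$ possible results. Scores, walks and margins are defined for the rounded data by the same formulas.

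Fix rounded data and draw a seed uniformly. The node from which step $d$ is taken is independent of $\theta_d$. So the margin is at most $6\sigma$ with probability at most

$$(L+1)\cdot\frac{12\sigma L}{\epsilon}\le\frac{16\sigma L^2}{\epsilon}\le\frac\delta2 .$$

Apply Lemma 3.4 to these events.

Rounding changes $\mu$ and every score by at most $\sigma$. So a seed with margin greater than $6\sigma$ for the rounded data has the same walk for the true data, with margin greater than $4\sigma$. ∎

**Theorem 3.9.** *Let $k\ge2$, $K\ge1$ and $\eta,e,\delta\in(0,1)$. The parameters of the broadcast learner satisfy*

$$1/\beta\le\mathrm{poly}(k,K/\eta,1/\delta),\qquad T,R\le(400kK/\eta)^{k-1}\,\mathrm{poly}(k,K/\eta,1/\delta)\,\ln(2/e).$$

*Consider any $K$-Lipschitz anonymous game with $k$ actions and $n\ge2k/\beta^2$ agents. Suppose that at most $\beta n$ agents are Byzantine and the rest are broadcast learners. Then with probability at least $1-e$:*

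*(a) among any $R$ consecutive rounds after round $T$, at least $(1-\delta)R$ are $(\eta,e)$-stable;*

*(b) if the correct agents have a common utility function for which all $\eta$-best-reply sequences converge, then every round after round $T$ is $(\eta,e)$-stable.*

*In the countable model, (a) and (b) hold with probability 1.*

*Proof.* (a) Any $R$ consecutive rounds of Phase 5 use each entry of the list once, and at least a $1-e$ fraction of the agents are reliable. By Lemma 3.8, it suffices to show that in both cases of Lemma 3.7 the reliable agents play only $\eta$-best replies to the average mixed action $\bar s$ of the round.

In case (i), $r_i(z_{i,N+1},\bar z_N)\le18\gamma+2\alpha\le19\gamma$, and $\|\bar s-\bar z_N\|\le2(\mu+\beta)\le8\epsilon$. So (1) applies with $\eta'=39\gamma\le\eta$.

In case (ii), each action in the support of $s_i(y)$ is $a_i(x)$ for some vertex $x$ of the cell of $y$. We have

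$$\|\bar s-x\|\le\|\bar s-S(y)\|+\|S(y)-y\|+\|y-x\|\le2\beta+2\epsilon+\epsilon\le4\epsilon .$$

By (4), condition (1) holds with $\eta'=15\gamma\le\eta$.

(b) Let $\rho_0=o$. For $1\le j\le N+1$, let $\rho_j$ be the distribution of $z_{i,j}$ among the reliable agents, so that $\|\rho_j-\bar z_j\|\le2\beta$. Put $B_j=\mathit{ABR}_{\eta/2}(\rho_j)$. A reliable agent has $r_i(b_i,o)\le\gamma$ and $r_i(z_{i,j+1},\bar z_j)\le19\gamma$. Since $19\gamma+4K\beta+4\gamma\le\eta/2$, (1) shows that $\rho_{j+1}$ is supported on $B_j$ for $0\le j\le N$.

There are only $N-1$ nonempty subsets of $A$, so $B_j=B_l$ for some $j<l\le N-1$. Following $\rho_0,\dots,\rho_j$ by the block $\rho_{j+1},\dots,\rho_l$ repeated forever gives an $\eta$-best-reply sequence. It converges, so $\rho_l=\rho_{j+1}$. Hence $\rho_l$ is supported on $B_l$.

Suppose $|B_l|\ge2$. Choose $\rho'\ne\rho_l$ supported on $B_l$ with $\|\rho'-\rho_l\|\le\eta/(4K)$. Then $B_l\subseteq\mathit{ABR}_\eta(\rho')$. Alternating between $\rho_l$ and $\rho'$ from step $l$ on gives an $\eta$-best-reply sequence that does not converge, which is impossible.

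So $B_l=\{a\}$ for some action $a$, and $\rho_l=\dots=\rho_{N+1}=a$. It follows that $\mu\le\beta$, and every reliable estimate of $\mu$ is at most $\beta+\sigma\le2\epsilon$. Case (i) of Lemma 3.7 therefore holds for every seed.

It remains to bound the parameters. We have $Q\le(8k/\epsilon)^{k-1}=(400kK/\eta)^{k-1}$, $L=O(k\log(k/\epsilon))$ and $1/\kappa=O(kL^2/(\delta\epsilon))$. The bounds on $\beta$ and $R$ follow. Counting stages gives

$$M\le1+kQ+2^k+2kQ\,(1+k^2+4L\epsilon/\sigma)=O(kQL^3/\delta).$$

By (2),

$$T=O\Big(Q\,k^6L^{11}\delta^{-5}\epsilon^{-9}\ln\frac{2kM}{e\nu}\Big),$$

which is within the stated bound. ∎

A single public random number removes the exceptional rounds. A logarithmic factor in the time removes the exceptional agents.

**Corollary 3.10.** *In the setting of Theorem 3.9:*

*(a) Suppose that after round $T$ the agents are shown one uniformly random entry of the list, independent of the past, and use it forever. Then with probability at least $1-e-\delta$ every later round is $(\eta,e)$-stable.*

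*(b) Suppose that all agents are correct and $e=1/(2n)$. Then $T=O(\log n)$ when $k,K,\eta,\delta$ are fixed, and the profile in each stable round is a $2\eta$-Nash equilibrium of the $n$-agent game.*

*Proof.* Whether a round of Phase 5 is stable depends only on its seed and the first $T$ rounds. So (a) follows from Theorem 3.9(a).

In (b), stability means that every agent plays only $\eta$-best replies to $\bar s$. By (3), the expected payoff of each action $a$ is within $4K\beta\le\eta/2$ of $u_i(a,\bar s)$. ∎

### 3.5 Random Matching

In a *random matching game*, each agent meets a uniformly random opponent and is paid according to his own payoff matrix. Each $u_i(a,\cdot)$ is then affine, and we may take $K=1$. Here the exponential dependence on $k$ can be avoided, however many different matrices there are.

**Theorem 3.11.** *For games with affine utilities, there is a learning rule that satisfies conclusion (a) of Theorem 3.9, under the same hypotheses and with the same probability, with*

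$$1/\beta,\ R\le\mathrm{poly}(k,1/\eta,1/\delta),\qquad T\le\mathrm{poly}(k,1/\eta,1/\delta)\,\ln(2/e).$$

*Proof.* The agents run the stage at $o$ and survey the $k$ corners of $\Delta$. Every later broadcast is made toward all $k$ corners.

*Response functions.* An agent who hears no corner takes the constant function $g_i\equiv b_i$. Any other agent forms the matrix $P$ whose $(a,a')$ entry is $V_i^{a'}(a)$, clipped to $[0,1]$ and rounded down to a multiple of $\gamma$. He defines $g_i:\Delta\to\Delta$ by

$$g_i(y)(a)\ \propto\ \max\big(0,\ \gamma+(Py)_a-\max_{a'}(Py)_{a'}\big).$$

These weights are 2-Lipschitz and sum to at least $\gamma$. So each coordinate of $g_i$ is $(4k/\gamma)$-Lipschitz. The set $\mathcal G$ of possible response functions has size at most $(1+1/\gamma)^{k^2}+k$.

For reliable $i$, every action $a$ in the support of $g_i(y)$ has $r_i(a,y)\le4\gamma$. If $i$ hears a corner, this holds because each $(Py)_a$ is within $\alpha+\gamma$ of $v_i(a,y)$. If not, it follows from (4) and the convexity of $r_i(b_i,\cdot)$.

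For a distribution $p$ on $\mathcal G$, put $S_p(y)=\mathbb E_{g\sim p}\,g(y)$. Let $\pi$ be the distribution of the $g_i$ among the correct agents.

*A search procedure.* Put

$$\omega=\epsilon/k,\qquad J=\lceil2\omega^{-2}\ln|\mathcal G|\rceil+1,\qquad \kappa=\delta\omega/(12kJ).$$

A seed is now a vector $\theta\in[\omega,2\omega]^J$. Start with $p$ uniform on $\mathcal G$. At step $j$, let $y$ be a fixed point of $S_p$, chosen by a fixed convention. If some action $a$ has $S_\pi(y)(a)-y(a)>\theta_j$, take the first such $a$, multiply each $p(g)$ by $\exp(\omega g(y)(a))$, and normalize. Otherwise stop and output $y$.

By Hoeffding's lemma and $S_p(y)=y$, an update changes the relative entropy $\mathrm{KL}(\pi\,\|\,p)$ by

$$-\omega S_\pi(y)(a)+\ln\mathbb E_{g\sim p}\exp\big(\omega g(y)(a)\big)\le-\omega\big(S_\pi(y)(a)-y(a)\big)+\frac{\omega^2}8\le-\frac{\omega^2}2 .$$

The relative entropy is nonnegative and starts at no more than $\ln|\mathcal G|$. So the procedure stops within $J$ steps. Its output satisfies $\|S_\pi(y)-y\|\le2k\cdot2\omega=4\epsilon$.

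*The list of seeds.* The margin of a seed is now the least value of $|S_\pi(y)(a)-y(a)-\theta_j|$ over all actions and all steps taken. Fix $\pi$ and draw a seed uniformly. The point $y$ at step $j$ does not depend on $\theta_j$. So the margin is at most $3\kappa$ with probability at most $6\kappa kJ/\omega=\delta/2$.

Given any $\pi$, sample $W$ functions from it and let $\pi'$ be their empirical distribution. Take a net of $\Delta$ of radius $\kappa\gamma/(16k)$. By Hoeffding's inequality and a union bound, for some $W=O(k\kappa^{-2}\log(k/(\kappa\gamma)))$ there is a sample for which $S_{\pi'}$ and $S_\pi$ differ by at most $\kappa/2$ in each coordinate on the net. By the Lipschitz bound, they differ by at most $\kappa$ in each coordinate everywhere. A seed with margin greater than $3\kappa$ for $\pi'$ then gives the same run for $\pi$, with margin greater than $2\kappa$.

There are at most $|\mathcal G|^W$ possible distributions $\pi'$. Lemma 3.4 therefore gives a list of polynomial length $R$ in which, for every $\pi$, at least a $1-\delta$ fraction of the seeds have margin greater than $2\kappa$.

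*The rule.* The agents simulate the procedure once for each listed seed, allotting $J$ steps to each. At each step, an agent broadcasts the $k$ coordinates of $g_i(y)$ for his own current $y$, or zeros if he has stopped. He uses the decoded averages in place of $S_\pi(y)$. Agents who hear no corner send their constant response, which requires no knowledge of $y$. In total this takes $M=1+k+2k^2JR$ stages, so (2) gives the stated bounds.

The agents then cycle through the seeds. Each plays $g_i(y)$ for the output $y$ that he obtained, or $b_i$ if he has none.

As long as the reliable agents who hear a corner hold the same $y$, they decode $S_\pi(y)$ to within $\kappa+\beta\le2\kappa$ in each coordinate. So if the margin exceeds $2\kappa$, induction on the steps shows that they all follow the true procedure. In the corresponding round of play, $\|\bar s-y\|\le2\beta+4\epsilon\le5\epsilon$. By (1), every reliable agent plays only $18\gamma$-best replies. ∎

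## 4. Lower Bounds

For fixed $k$, $e$ and $\delta$, the proof of Theorem 3.9 gives $T=\tilde O((K/\eta)^{k+8})$. We first show that this exponent can be improved by at most an additive constant.

A *discrete Brouwer function* on the grid $\{1,\dots,m\}^d$ is a map $\psi$ with three properties:

- each value is zero or a signed unit coordinate vector;
- $x+\psi(x)$ always lies in the grid;
- $\|\psi(x)-\psi(x')\|_\infty\le1$ whenever $\|x-x'\|_\infty\le1$.

Chen and Teng [6, Theorem 2.2] proved that, for fixed $d\ge2$, any randomized algorithm that finds a zero of such a function makes $\Omega(m^{d-1})$ expected queries in the worst case.

**Theorem 4.1.** *Fix $k\ge3$. Let $\eta,e\le1/(2k)$, let $K/\eta$ be sufficiently large, and let $n\ge2$. Suppose that, in every $K$-Lipschitz game with $n$ correct agents and a common utility function, a rule produces an $(\eta,e)$-stable round among the first $T$ with probability at least $1/2$. Then $T=\Omega((K/\eta)^{k-2})$. This holds even if the agents can communicate and share randomness.*

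*Proof.* Let $d=k-1$ and $m=\lfloor K/(2k^2\eta)\rfloor$. Identify the grid with an evenly spaced grid spanning the box $[1/(2k),1/k]^d$. Let $\Psi$ be the multilinear interpolation of a discrete Brouwer function $\psi$. Write $[\rho]$ for the first $d$ coordinates of $\rho$, each clipped to $[1/(2k),1/k]$. Define

$$u(k,\rho)=\tfrac12,\qquad u(a,\rho)=\tfrac12+k\eta\,\Psi_a([\rho])\quad(a\le d).$$

These utilities lie in $[0,1]$ and have Lipschitz constant at most $k\eta\cdot2km\le K$.

In a stable round, every action $a$ with $\bar s(a)>e$ is an $\eta$-best reply to $\bar s$. Some action $a'$ has $\bar s(a')\ge1/k$. Either $a'=k$, or $[\bar s]$ lies on the upper face of the box in coordinate $a'$, where $\Psi_{a'}\le0$. So $a'$ has utility at most $1/2$, and no action has utility above $1/2+\eta$. Hence $\Psi_a([\bar s])\le1/k$ for all $a\le d$.

If $\Psi_a([\bar s])<0$, then $[\bar s]$ is not on the lower face in coordinate $a$, so $\bar s(a)>1/(2k)\ge e$. Comparing $a$ with action $k$ gives $\Psi_a([\bar s])\ge-1/k$. Thus $\|\Psi([\bar s])\|\le d/k<1$.

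No two corners of a grid cube carry opposite unit vectors. So $\|\Psi\|=1$ throughout any cube with no zero corner. A cube containing $[\bar s]$ must therefore have a zero corner.

A query algorithm can simulate all the agents. In each round $\rho^{-i}$ takes at most $k$ values. So $(k+1)2^d$ queries suffice to produce the payoffs and to inspect a cube containing $[\bar s]$. Repeating the simulation until it succeeds finds a zero with at most $2(k+1)2^dT$ expected queries. The bound of Chen and Teng completes the proof. ∎

Next we show that $\delta$ cannot be zero in Theorem 3.9(a) or Theorem 3.11. For $\lambda\in[-1,2]$, let $\Gamma_\lambda$ be the two-action game with no Byzantine agents and independent 0–1 payoffs whose means are

$$u(1,\rho)=\tfrac12+\tfrac14(\rho(1)-\lambda),\qquad u(2,\rho)=\tfrac12 .$$

**Proposition 4.2.** *For every learning rule and every round $t$, there is a $\lambda$ such that the probability that round $t$ of $\Gamma_\lambda$ is $(1/20,1/5)$-stable tends to 0 as $n\to\infty$.*

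*Proof.* An agent has finitely many possible action-payoff histories of length at most $t$, and the rule induces an action distribution after each. By induction on rounds and the law of large numbers, the fraction of agents with each history converges in probability to a continuous function of $\lambda$. So in round $t$, $\bar s(1)$ converges in probability to a continuous function $q(\lambda)$.

It suffices to find $\lambda$ satisfying one of the following:

- $q(\lambda)\le3/4$ and $q(\lambda)-\lambda\ge1/4$;
- $q(\lambda)\ge1/4$ and $\lambda-q(\lambda)\ge1/4$.

In either case, an action of limiting mass at least $1/4$ is worse than the other action by at least $1/16$.

Suppose there is no such $\lambda$. Then $q(-1)>3/4$ and $q(2)<1/4$. So there are $\lambda_1<\lambda_2$ with $q(\lambda_1)=3/4$ and $q(\lambda_2)=1/4$. The first condition fails at $\lambda_1$, so $\lambda_1>1/2$. The second fails at $\lambda_2$, so $\lambda_2<1/2$. This contradicts $\lambda_1<\lambda_2$. ∎

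## 5. Discussion

### Model Assumptions

Like stage learners, our agents keep synchronized stages. They must also use the same names for the actions and know an upper bound on $K$. An agent who arrives late or departs from the rule counts as Byzantine, so only a $\beta$ fraction may do so. We do not claim that following the rule during the learning phases is in an agent's own interest.

### Cost of Learning

Our bounds count rounds, and the constants are large. Where best-reply dynamics are known to converge, plain stage learning is much cheaper. Theorem 3.11 does not bound local computation by a polynomial, since its agents keep weights on an exponentially large set and compute fixed points. The lists of seeds come from the probabilistic method, but they do not depend on the game and need be chosen only once.

### Remaining Questions

The optimal exponent of $K/\eta$ lies between $k-2$ and $k+8$, and we have not determined it. Proposition 4.2 rules out permanent convergence by a deadline common to all games. It leaves open whether, in the countable model, one rule without shared randomness can converge permanently in every game at a time that depends on the game.

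## 6. Conclusion

Anonymity and Lipschitz continuity suffice for payoff-based learning of approximate Nash equilibrium in a time independent of the number of agents. Convergent best-reply dynamics and a common utility function are both unnecessary, and a fixed fraction of the agents may behave arbitrarily. When stage learning fails to settle, enough agents are sensitive to the population's behavior that their payoffs can carry the information needed to select an equilibrium.
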